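# The Price of Dispersion: An Exact Criterion for Semantic Concentration in Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense self-supervised learning (SSL) often scatters patches of the same category, a failure known as over-dispersion. Wen et al. attribute it to strict spatial alignment and weak shared patterns, but prove only a sufficient condition for success, which needs a constant fraction of same-category pairs to be close in the input space. This work gives a necessary and sufficient condition for their Lipschitz-constrained objective when almost all pairs are far apart. Assuming that patches are exchangeable given their labels, we determine the least alignment loss of any dispersed representation. For arbitrary patch geometry, scene layout and alignment weights, it is asymptotically the value of a convex program in two stochastic matrices $P,Q$, coupled only through $P_{ii}+Q_{ii}\ge1$. Optimal representations over-disperse exactly when this value vanishes, as it always does under strict alignment. If $m$ patches per image are aligned and each patch has $c$ look-alikes at distance $r$, an optimal $\phi$-Lipschitz encoder concentrates whenever $\phi r<\sqrt2\,(\sqrt{1-1/m}-1/\sqrt{mc})$. This threshold is sharp. For separated homogeneous categories, the downstream error vanishes throughout the concentrated phase.

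## 1 Introduction

A useful visual representation gathers samples of one category although it is trained without labels. SSL objectives never request this. They ask for *alignment* of related views and for *diversity* of the whole representation, and *concentration* of categories is expected to follow. For patch representations it often does not, and dense features are observed to deteriorate during long training [1], [2].

Wen et al. [1] call this failure *over-dispersion* and propose two mechanisms that prevent it. *Non-strict spatial alignment* ties together different parts of one image. *Shared patterns*, meaning similar parts of different images, are tied together by the Lipschitz continuity of the encoder. They prove an error bound when shared patterns are abundant.

However, an upper bound on the error cannot show that either mechanism is necessary. It also says nothing when each patch resembles only a few others. The central question thus remains: **for given data and a given alignment rule, does the optimal representation concentrate or disperse?**

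We answer it by computing the *price of dispersion*, the least alignment loss that a dispersed Lipschitz representation can have. The contributions are as follows:

- **An exact formula.** The price is the value of an explicit convex program, in which the two mechanisms interact through one inequality per patch (Thm. 1).
- **A criterion.** Optimal representations over-disperse if and only if the price vanishes. For separated categories, this holds category by category (Thm. 2).
- **Downstream consequences.** We obtain a sharp closed-form threshold and error bounds that need only a bounded number of shared patterns per patch (Thms. 3 and 4).

## 2 Prior Art

### 2.1 Theory of Self-supervised Learning

Early guarantees assume that views are independent given the label [3], [4]. They reach finite samples through uniform convergence, which is unavailable for Lipschitz encoders on widely spread data. Another line relies on overlapping augmentations [5], [6]. Saunshi et al. [7] show that such arguments can be vacuous for disjoint augmentations, so the function class must matter. HaoChen and Ma [8] treat restricted function classes, assuming that no admissible function can split a cluster. Huang et al. [9] and Wen et al. [1] use Lipschitz encoders and assume that much of a category is mutually close after augmentation.

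These guarantees are sufficient conditions. This work instead characterizes when Lipschitz functions can scatter a finite sample, with matching upper and lower bounds.

### 2.2 Semidefinite Programs on Random Structures

The closest mathematical results determine semidefinite programming values on random regular graphs [10] and random lifts [11], the latter through strong convergence [12]. Fan and Montanari [13] build solutions from square roots of harmonic measures, and our construction descends from that idea. Randomly permuted bounded matrices are asymptotically free over the diagonal [14], and a spectral gap is known for permuted sparse bistochastic matrices [15]. Lem. 2 below is in this spirit. We prove it directly, since our geometry need not be sparse or tree-like.

Several tools are borrowed. The proof of Lem. 2 is inspired by the barrier method [16] and stochastic localization [17]. Lem. 1 uses the duality of quantum state discrimination [18]. We also use online gradient ascent [19] and conditioning on refined types, as in [20].

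## 3 The Price of Dispersion

### 3.1 Intuitive Comprehension

View the representation of patch $i$ as one unit of mass. To stay close to its look-alikes, the patch copies a share $1-P_{ii}$ from them. To stay aligned with its image, it copies a share $1-Q_{ii}$ from other positions of that image.

In a dispersed representation these two sources are unrelated, so the two shares must fit side by side. This gives $P_{ii}+Q_{ii}\ge1$. If they do not fit, the sources must have something in common, and a common component is what concentration means. We show that this accounting is asymptotically exact.

### 3.2 Problem Formulation

**Notations.** There are $N$ positions, grouped into images of at most $m$ positions. Position $i$ has a label $y(i)\in[K]$ and holds a patch $x_i$ in a Euclidean space $\mathcal X$. An image may contain several categories. The alignment weights $\hat w_{ij}=\hat w_{ji}\ge0$ vanish across images and satisfy $\sum_j\hat w_{ij}\le1$. *Strict alignment* means that $\hat w_{ij}=0$ for $i\ne j$.

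A family $Z=(z_i)$ in a Hilbert space is *feasible* if
$$\|z_i\|=1,\qquad \|z_i-z_j\|\le\phi\|x_i-x_j\|\qquad\text{for all }i,j.$$
Let $G_Z$ be its Gram matrix and let $C_Z=\frac1N\sum_iz_iz_i^\top$. Following [1], we study
$$\text{(OP1)}\qquad\min_{Z\subset\mathbb R^d\text{ feasible}}\ \mathcal L_{align}(Z)+\frac\alpha2\Big\|C_Z-\frac1dI\Big\|_F^2,\qquad \mathcal L_{align}(Z)=\frac1{2N}\sum_{i,j}\hat w_{ij}\|z_i-z_j\|^2 .$$
We normalize the alignment term per patch, whereas [1] divides by $N^2$. This rescales $\alpha$ and keeps both terms of order one. The diversity term equals $\frac\alpha2(\Gamma(Z)-1/d)$, where
$$\Gamma(Z)=\|C_Z\|_F^2=\frac1{N^2}\sum_{i,j}\langle z_i,z_j\rangle^2 .$$

We let $N\to\infty$ with $K,m$ and $\phi,\alpha>0$ fixed and with $d/\log N\to\infty$. The labels, the weights and $\mathcal X$ are deterministic and may depend on $N$. Terms $o(1)$ tend to zero in probability, and "w.h.p." means with probability tending to one.

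We call $Z$ *over-dispersed* if $\Gamma(Z)=o(1)$. Almost all pairs of patches are then nearly orthogonal, including pairs from any one category of positive frequency. No linear probe of bounded norm retains a margin, since $\frac1N\sum_i\langle a,z_i\rangle^2\le\|a\|^2\sqrt{\Gamma(Z)}$.

**Assumption 1 (Exchangeable Patches).** The law of $(x_i)$ is invariant under label-preserving permutations of the positions.

**Assumption 2 (Diffuse Inputs).** For every fixed $R$, the fraction of pairs with $\|x_i-x_j\|\le R$ is $o(1)$.

**Remark 1.** Asmp. 1 covers patches drawn independently given their labels, from arbitrary distributions that may depend on $N$. Labels may include finitely many latent states, such as poses. Asmp. 2 says that concentration is not already present in the input. It forces $q_T\to1$ in the notation of [1], where their bound does not apply.

For a row-stochastic $N\times N$ matrix $P$, let $\sqrt P$ be the family of unit vectors $\sqrt{P_i}=(\sqrt{P_{ik}})_k$. Define
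$$\text{(OP2)}\qquad\Delta=\min_{P,Q\text{ row-stochastic}}\Big\{\mathcal L_{align}(\sqrt Q)\ :\ \sqrt P\text{ feasible},\quad P_{ii}+Q_{ii}\ge1\ \ \forall i\Big\}.$$
This is a convex program, because $(\sqrt a-\sqrt b)^2$ is jointly convex. It is feasible, since one may take $Q=I$ and equal rows in $P$. It involves neither the labels, nor $d$, nor $\alpha$.

### 3.3 Theoretical Analysis

All proofs are in Appendix A. We begin by attaching a multiplier $b_i\ge0$ to each coupling constraint. This separates (OP2) into two problems:
$$p(b)=\max_{\sqrt P\text{ feasible}}\sum_ib_iP_{ii},\qquad q(b)=\max_Q\Big\{\sum_ib_iQ_{ii}-N\mathcal L_{align}(\sqrt Q)\Big\}.$$
Call a symmetric matrix $A$ *$b$-dominant* if $A\succeq b_ie_ie_i^\top$ for every $i$.

**Lemma 1.** There are $b$-dominant matrices $A,B$ such that
$$\langle A,G_Z\rangle\le p(b)+1,\qquad\langle B,G_Z\rangle\le q(b)+N\mathcal L_{align}(Z)+1 .$$
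The first bound holds for all feasible $Z$, and the second for all families of unit vectors. The matrix $A$ depends only on $b$ and the patches, and $B$ only on $b$ and the weights.

The next lemma says that two dominant matrices in random relative position together dominate $\operatorname{diag}(b)$, up to a small error.

**Lemma 2.** Let $\mathcal I,\mathcal J$ be sets of size $N$, divided into at most $T$ types of matching sizes. Let $\sigma:\mathcal I\to\mathcal J$ be a uniform type-preserving bijection, and let $b$ be a function of the type with values in $[0,1]$. Let $A$ on $\mathcal J$ and $B$ on $\mathcal I$ be deterministic and $b$-dominant, and put $A^\sigma_{ii'}=A_{\sigma(i)\sigma(i')}$. Then there is a random diagonal matrix $D\succeq0$ such that
$$v^\top(A^\sigma+B+D)v\ge\sum_ib_iv_i^2$$
for every $v$ that sums to zero on each type. Moreover $\mathbb E\operatorname{tr}D=o(N)$, at a rate depending only on $T$.

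**Theorem 1 (Price of Dispersion).**

**(a)** Under Asmp. 2, there is a feasible $Z\subset\mathbb R^d$ with $\Gamma(Z)=o(1)$ and $\mathcal L_{align}(Z)\le\Delta+o(1)$.

**(b)** Under Asmp. 1, for every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $K$, such that w.h.p. every feasible $Z$ of any dimension satisfies
$$\mathcal L_{align}(Z)\ge\Delta-\varepsilon-C_\varepsilon\sqrt{\Gamma(Z)} .$$

Thus $\Delta$ is, up to $o(1)$, the least alignment loss of an over-dispersed representation. To discuss individual categories, we sometimes add the following condition.

**Assumption 3 (Separated Categories).** The frequency of category $k$ tends to $\pi_k>0$. If $y(i)\ne y(j)$, then $\hat w_{ij}=0$ and $\phi\|x_i-x_j\|\ge\sqrt2$.

Let $\mu=\frac1N\sum_iz_i$. We write $\mu_k,\Gamma_k,\Delta_k$ for the corresponding quantities computed within category $k$.

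**Theorem 2 (Criterion for Concentration).** Let Asmps. 1 and 2 hold and let $Z$ be any optimum of (OP1). For every $\varepsilon>0$,
$$\frac{\Delta-\varepsilon}{\alpha+C_\varepsilon}-o(1)\ \le\ \|\mu\|\ \le\ \Gamma(Z)^{1/4}\ \le\ \Big(\frac{2\Delta}{\alpha}\Big)^{1/4}+o(1).\tag{1}$$
In particular, **$Z$ is over-dispersed if and only if $\Delta=o(1)$.**

If Asmp. 3 also holds, then (1) holds for each category with $(\mu_k,\Gamma_k,\Delta_k,\alpha\pi_k)$ in place of $(\mu,\Gamma,\Delta,\alpha)$, and the mean squared similarity between different categories is $o(1)$.

**Remark 2 (Strict alignment).** Under strict alignment $\Delta=0$. Every optimum is then over-dispersed, however many shared patterns the diffuse data contain.

**Remark 3 (Smoothness of the encoder).** The price $\Delta$ is non-increasing in $\phi$, so a less smooth encoder can lose concentration on unchanged data. This is consistent with the degradation reported in [1], although we do not analyze training dynamics.

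In summary, the two mechanisms compete for one budget:

**a)** Shared patterns limit the private share $P_{ii}$ that a patch can keep.

**b)** Non-strict alignment limits the room $Q_{ii}$ left for the remainder. Concentration occurs exactly when the remainder does not fit at vanishing cost.

## 4 Sparse Shared Patterns

### 4.1 A Closed-form Threshold

We now evaluate the criterion when each patch is known to resemble only $c$ others.

**Assumption 4 (Sparse Shared Patterns).** Every image has $m$ positions of one category, with $\hat w_{ij}=1/m$ inside the image. The patches of each category are the vertices of a simple $c$-regular graph whose edges have root-mean-square length at most $r$. Here $c\ge1$ and $r\ge0$ are fixed.

The graph need not be connected. Define
$$h_c(s)=\sqrt{1-s}-\sqrt{s/c},\qquad\theta=\sqrt2\,h_c(1/m)=\sqrt2\Big(\sqrt{1-\tfrac1m}-\tfrac1{\sqrt{mc}}\Big),$$
and let $s_*$ be the least $s\in[0,1]$ with $\sqrt2\,h_c(s)\le\phi r$.

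**Theorem 3.** Under Asmp. 4, both $\Delta$ and every $\Delta_k$ are at least
$$\Delta_0=\Big[\sqrt{s_*(1-1/m)}-\sqrt{(1-s_*)/m}\Big]_+^2 ,$$
and $\Delta_0>0$ if and only if $\phi r<\theta$. Equality holds when the patches of each category form regular simplices with $c+1$ vertices and side $r$, with all simplices at mutual distance at least $\sqrt2/\phi$.

**Remark 4.** As $c\to\infty$, the threshold corresponds to a guaranteed cosine similarity $1-\phi^2r^2/2$ of only $1/m$. For $m=16$, four look-alikes at similarity $0.29$ suffice. The informal theorem of [1] asks for similarity at least $10/13$ with a constant fraction of the category. In the simplex example the graph of shared patterns is the same on both sides of the threshold, so its connectivity or expansion alone cannot decide the outcome.

### 4.2 Downstream Error

As in [1], let $\mathcal E(Z)$ be the fraction of patches misclassified by the nearest category mean. Call a category *homogeneous* if two groups act transitively: the distance-preserving permutations of its patches, and the weight-preserving permutations of its positions.

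**Theorem 4.** Let Asmps. 1–3 hold and let $Z$ be any optimum of (OP1).

**(a)** If Asmp. 4 holds and $\theta>0$, then $\mathcal E(Z)\le3(\phi^2r^2+6\sqrt{m\alpha})/\theta^2+o(1)$.

**(b)** If every category is homogeneous and $\min_k\Delta_k$ is w.h.p. at least a positive constant, then $\mathcal E(Z)=o(1)$.

**Remark 5 (A sharp transition).** Place the simplices of Thm. 3 symmetrically in mutually orthogonal subspaces, at distances tending to infinity. Distribute the patches of each category over its positions uniformly at random. Then Asmps. 1–4 hold and all categories are homogeneous. For every $\alpha>0$, the error tends to zero if $\phi r<\theta$, and every optimum is over-dispersed if $\phi r\ge\theta$.

## 5 Conclusion & Future Work

For exchangeable and diffuse patches, one convex program decides whether Lipschitz SSL concentrates. It shows that non-strict alignment is necessary and measures exactly how it trades against shared patterns.

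The results are asymptotic and concern global optima of encoders that see one patch at a time. They do not cover continuous nuisance variables shared by a whole image. Vanishing error is proved only for homogeneous categories. Extending the criterion to contextual encoders, and to the ranking-based distillation of [1], is left open.

## Appendix A: Detailed Proofs

Throughout, $\mathcal L$ abbreviates $\mathcal L_{align}$. It is linear in the Gram matrix, $\sqrt{\mathcal L}$ is a seminorm, and $\mathcal L(Z)\le\frac2N\sum_i\|z_i\|^2$. Also $\mathcal L(\sqrt Q)\le1$ for stochastic $Q$.

### A.1 Proof of Lemma 1

Let $G=G_Z$ for unit vectors $Z$. Semidefinite duality gives
$$\inf_{A\ b\text{-dominant}}\langle A,G\rangle=\max\Big\{\sum_kb_k(G_k)_{kk}\ :\ G_k\succeq0,\ \sum_kG_k=G\Big\},$$
since the left problem is strictly feasible and bounded below.

Given a maximizer, put $P_{ik}=(G_k)_{ii}$. Then $P$ is stochastic, the value is $\sum_kb_kP_{kk}$, and
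$$\langle\sqrt{P_i},\sqrt{P_j}\rangle\ge\sum_k(G_k)_{ij}=G_{ij}.$$
Thus no pairwise distance is larger in $\sqrt P$ than in $Z$. The infimum is therefore at most $q(b)+N\mathcal L(Z)$, and it is at most $p(b)$ if $Z$ is feasible.

The Gram matrices of unit families form a compact convex set, as do those of feasible families. The functions $\langle A,G\rangle$ and $\langle A,G\rangle-N\mathcal L$ are affine in each argument. The minimax theorem therefore lets us choose one matrix for all $G$ in each case, at an additive cost of $1$. ∎

### A.2 Proof of Lemma 2

Fix $\eta\in(0,1/10)$. It suffices to obtain $\mathbb E\operatorname{tr}D=O(\eta N)$ for $N\ge N_0(\eta,T)$.

We may assume $b\equiv1$. To see this, replace $A,B,b$ by $A+\eta I,\ B+\eta I,\ b+\eta$, and conjugate by $\operatorname{diag}(b+\eta)^{-1/2}$. This scaling is constant on types, so it preserves the zero-sum condition. A correction $D$ for the new problem gives the correction $2D+2\eta I$ for the old one.

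Now $A,B\succ0$, and the matrix $\Sigma_0=B^{-1}\oplus A^{-1}$ on $\mathcal I\sqcup\mathcal J$ has diagonal entries at most $1$. Extend $v$ to $\hat v$ by $\hat v_i=\hat v_{\sigma(i)}=v_i$, so that $\hat v^\top\Sigma_0^{-1}\hat v=v^\top(A^\sigma+B)v$.

**Step 1: a matrix process.** Reveal the pairs $(i,\sigma(i))$ one type after another. Within each type, use a uniform order independent of $\sigma$. At step $t$, let $F_t\subset\mathcal I$ be the unrevealed part of the current type, and let $f_t=|F_t|$. Given the past, the next pair $(i_t,j_t)$ is uniform on $F_t\times\sigma(F_t)$. Put
$$S_t=\big(\Sigma_{t-1}^{-1}+\tfrac\eta NI\big)^{-1}.$$
Call a candidate pair $(i,j)$ *good* if
$$f_t\ge N^{9/10},\quad\|S_t\|_F\le N^{2/3},\quad(S_t)_{ii},(S_t)_{jj}\le1+\eta,\quad|(S_t)_{ij}|\le\eta,\tag{2}$$
and *bad* otherwise. With $\gamma=1-3\eta$, let $M_t=\gamma(e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top)$ if the revealed pair is good, and $M_t=0$ otherwise. Let $\bar M_t$ be the expectation of $M_t$ given the past, and set
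$$\Sigma_t=S_t+S_t(M_t-\bar M_t)S_t .$$

**Step 2: one update.** We claim that for large $N$ we have $\Sigma_t\succ0$ and, for every $v$,
$$\hat v^\top\Sigma_t^{-1}\hat v\le\hat v^\top\Sigma_{t-1}^{-1}\hat v+\tfrac{2\eta}N\|\hat v\|^2-(\mathbf 1_{\rm good}-5\eta)v_{i_t}^2+\hat v^\top\bar M_t\hat v.\tag{3}$$
Drop the index $t$. If one of the first two conditions in (2) fails, then $M=\bar M=0$ and the claim is immediate. Otherwise $\|\bar M\|\le1/f\le N^{-9/10}$.

For a good pair, the nonzero eigenvalues of $S^{1/2}MS^{1/2}$ are $\gamma(S_{ij}\pm\sqrt{S_{ii}S_{jj}})\ge-(1-\eta)$. Hence, for good and bad pairs alike, $X=S^{-1}+M\succeq\eta S^{-1}$. It follows that $X-\bar M\succeq\frac\eta2N^{-2/3}I$, so $\Sigma_t=S(X-\bar M)S\succ0$.

Let $u=X^{-1}S^{-1}\hat v=(I+SM)^{-1}\hat v$. Applying the resolvent identity twice gives
$$\hat v^\top\Sigma_t^{-1}\hat v=\hat v^\top S^{-1}\hat v-\hat v^\top Mu+u^\top\bar Mu+(\bar Mu)^\top(X-\bar M)^{-1}\bar Mu.\tag{4}$$

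For a bad pair, $u=\hat v$. For a good pair, write $x=v_i$, $\kappa=1+\gamma S_{ij}$, $a=\gamma S_{ii}$ and $a'=\gamma S_{jj}$. Then $0<a,a'<\kappa$, and coordinates $i,j$ of $(I+SM)u=\hat v$ give
$$u_i=\frac{x(\kappa-a)}{\kappa^2-aa'},\qquad u_j=\frac{x(\kappa-a')}{\kappa^2-aa'} .$$
Since $\kappa(2\kappa-a-a')-(\kappa^2-aa')=(\kappa-a)(\kappa-a')\ge0$, we get
$$\hat v^\top Mu=\gamma x(u_i+u_j)\ge\gamma x^2/\kappa\ge(1-4\eta)x^2 .$$
Moreover $|u_i|,|u_j|\le|x|/\kappa$ and $\|Se_i\|^2\le\|S\|S_{ii}$, and likewise for $j$. Therefore $\|u-\hat v\|=\|SMu\|\le3|v_i|N^{1/3}$.

In both cases, the last two terms of (4) thus sum to at most
$$\hat v^\top\bar M\hat v+O(\eta^{-1}N^{-1/15})\big(\|\hat v\|^2/N+v_i^2\big).$$
Together with the definition of $S_t$, this proves (3).

**Step 3: bad steps are rare.** The conditional mean of $\Sigma_t$ is $S_t$, and $\Sigma_{t-1}-S_t=\frac\eta N\Sigma_{t-1}S_t\succeq\frac\eta NS_t^2$. Telescoping gives, for every index $w$,
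$$\sum_t\mathbb E(S_t^2)_{ww}\le N/\eta.\tag{5}$$

The first condition of (2) fails in at most $TN^{9/10}$ steps. By (5), the second fails in at most $2N^{2/3}/\eta$ steps in expectation. When both hold, the last fails with conditional probability at most $\eta^{-2}N^{4/3-9/5}$.

For the diagonal condition, let $\xi_t=(\Sigma_t-S_t)_{ww}$. These are martingale differences, and $(S_t)_{ww}\le1+\sum_{s<t}\xi_s$. If one of the first two conditions fails, then $\xi_t=0$. Otherwise $(SMS)_{ww}=2\gamma S_{wi}S_{wj}\mathbf 1_{\rm good}$ shows that the conditional variance of $\xi_t$ is at most
$$4f_t^{-2}\big((S_t^2)_{ww}\big)^2\le4N^{-17/15}(S_t)_{ww}(S_t^2)_{ww}.$$
Stop the martingale just before the first $t$ with $(S_t)_{ww}>1+\eta$. By (5), its variance is at most $8N^{-2/15}/\eta$. By Chebyshev's inequality, such a $t$ exists with probability at most $8\eta^{-3}N^{-2/15}$.

Each index belongs to exactly one revealed pair. Hence the expected number of bad steps is $o(N)$.

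**Step 4: summation.** Summing (3) and using $\Sigma_N\succ0$ gives
$$\|v\|^2\le v^\top(A^\sigma+B)v+9\eta\|v\|^2+\sum_{t\text{ bad}}v_{i_t}^2+\sum_t\hat v^\top\bar M_t\hat v .$$
The vector $\hat v$ has the same sum on $F_t$ and on $\sigma(F_t)$. Adding and subtracting the bad candidate pairs therefore gives
$$\hat v^\top\bar M_t\hat v\le2\Big(\frac1{f_t}\sum_{i\in F_t}v_i\Big)^2+\frac1{f_t^2}\sum_{(i,j)\text{ bad}}(\hat v_i^2+\hat v_j^2).$$
The last term is a diagonal form in $v$. Its trace is twice the conditional probability that step $t$ is bad.

Now fix $\sigma$ and $v$, and average over the revealing order. The set $F_t$ is a uniform subset of its type, and $v$ sums to zero on that type. So the squared mean has expectation at most $1/f_t$ times the mean of $v_i^2$ over the type. This is a diagonal form of trace $1/f_t$, and $\sum_t1/f_t\le T(1+\log N)$.

All error terms are now diagonal forms depending only on $\sigma$. Their total expected trace is $9\eta N+o(N)$. ∎

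### A.3 Dimension Reduction

**Lemma 3.** For every feasible $Y$ in a Hilbert space, there is a feasible $Z\subset\mathbb R^d$ such that all entries of $G_Z-G_Y$ are $O(\sqrt{\log N/d})$.

*Proof.* By the Johnson–Lindenstrauss lemma [21], a linear map into $\mathbb R^{d-1}$ preserves all distances among $0,y_1,\dots,y_N$ within factors $1\pm\eta$, where $\eta=O(\sqrt{\log N/d})$. Let $\tilde y_i$ be the normalized images. Normalization stretches distances by at most $1/(1-\eta)$. Take $z_i=(s\tilde y_i,\sqrt{1-s^2})$ with $s=(1-\eta)/(1+\eta)$. ∎

### A.4 Proof of Theorem 1(a)

We represent each patch by the square root of a probability measure on $[N]\sqcup([N]\times\mathcal X)$. For finite measures, let $\mathsf h(\omega,\omega')=\|\sqrt\omega-\sqrt{\omega'}\|_{L^2}$ be the Hellinger distance. We use the standard inequalities
$$\mathsf h^2(\omega,\omega')\le\|\omega-\omega'\|_1,\qquad \mathsf h^2\Big(\sum_k\omega_k,\sum_k\omega_k'\Big)\le\sum_k\mathsf h^2(\omega_k,\omega_k').\tag{6}$$

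Let $(P,Q)$ solve (OP2) and fix $\varepsilon\in(0,1)$. We may assume that $Q_{ij}=0$ across images. Indeed, in the rows of one image, merge all outside columns into one column of that image. No diagonal entry decreases, and by (6) no distance within the image increases.

**Step 1: heavy and light entries.** Put $n_k=1+\sum_iP_{ik}$ and $\psi(s)=\min\{\pi/2,\ \varepsilon[\log(\varepsilon/s)]_+\}$, with $\psi(0)=\pi/2$. Split $P=H+L$ by
$$H_{ik}=P_{ik}\cos^2\psi(P_{ik}/n_k),\qquad L_{ik}=P_{ik}\sin^2\psi(P_{ik}/n_k).$$
Let $\varepsilon_0=\varepsilon e^{-\pi/(2\varepsilon)}$. Since $H_{ik}>0$ implies $P_{ik}>\varepsilon_0n_k$, every row and column of $H$ has at most $1/\varepsilon_0$ nonzero entries. Since $L_{ii}\le\varepsilon n_i$, we have $\sum_iL_{ii}\le2\varepsilon N$.

The curve $a\mapsto a\,(\cos\psi(a^2/n_k),\sin\psi(a^2/n_k))$ has speed at most $\sqrt{1+4\varepsilon^2}$. Hence
$$\|\sqrt{H_i}-\sqrt{H_j}\|^2+\|\sqrt{L_i}-\sqrt{L_j}\|^2\le(1+4\varepsilon^2)\phi^2\|x_i-x_j\|^2.\tag{7}$$
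Attach a location to the light part by setting $\lambda_i=\sum_kL_{ik}\,\delta_k\otimes\mathcal N(2\varepsilon\phi x_i,I)$. The square roots of the Gaussian factors for $i$ and $j$ have inner product
$$k_{ij}=\exp(-\varepsilon^2\phi^2\|x_i-x_j\|^2/2).$$

**Step 2: a fixed point.** Given probability measures $\nu_i,\nu_i'$, put
$$a_i=\lambda_i+\sum_{k\ne i}H_{ik}\nu_k,\qquad a_i'=\sum_{j\ne i}Q_{ij}\nu_j' .$$
These have masses $1-H_{ii}$ and $1-Q_{ii}$. Consider the equations
$$\nu_i=\frac{(1-\varepsilon)a_i'}{\max(H_{ii},1-Q_{ii})}+\beta_i\delta_i,\qquad\nu_i'=\frac{(1-\varepsilon)a_i}{\max(Q_{ii},1-H_{ii})}+\beta_i'\delta_i.\tag{8}$$
Here $0/0=0$, the point masses lie in the component $[N]$, and the constants $\beta_i,\beta_i'\ge\varepsilon$ make the total masses equal to one. The right sides define a $(1-\varepsilon)$-contraction in the maximum of the $\ell_1$ distances, so a solution exists. Define the probability measures
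$$\omega_i=\lambda_i+\sum_kH_{ik}\nu_k=a_i+H_{ii}\nu_i,\qquad\omega_i'=\sum_jQ_{ij}\nu_j'=a_i'+Q_{ii}\nu_i' .$$

**Step 3: smoothness and alignment.** We have $\mathsf h^2(\lambda_i,\lambda_j)\le\|\sqrt{L_i}-\sqrt{L_j}\|^2+2(1-k_{ij})$. With (6) and (7), this gives
$$\mathsf h^2(\omega_i,\omega_j)\le(1+5\varepsilon^2)\phi^2\|x_i-x_j\|^2.\tag{9}$$
Also by (6), $\mathsf h(\omega_i',\omega_j')\le\|\sqrt{Q_i}-\sqrt{Q_j}\|$, so $\mathcal L(\sqrt{\omega'})\le\Delta$.

By (8), both $\omega_i$ and $\omega_i'$ are within $\ell_1$ distance $[1-H_{ii}-Q_{ii}]_++2\varepsilon$ of the measure
$$a_i+a_i'+[H_{ii}+Q_{ii}-1]_+\,\delta_i .$$
The coupling constraint $P_{ii}+Q_{ii}\ge1$ gives $[1-H_{ii}-Q_{ii}]_+\le L_{ii}$. Hence the mean of $\mathsf h^2(\omega_i,\omega_i')$ is at most $8\varepsilon$, and
$$\sqrt{\mathcal L(\sqrt\omega)}\le\sqrt\Delta+4\sqrt\varepsilon.\tag{10}$$

**Step 4: dispersion.** The supports of $H$ and $Q$ define an undirected graph of degree at most $2/\varepsilon_0+m$. Its balls of radius $\ell$ therefore have size at most some $b_\ell$ independent of $N$.

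Substitute (8) into $\omega_i$ repeatedly, $\ell$ times. This expresses $\omega_i$ as a remainder of mass at most $(1-\varepsilon)^\ell$, plus multiples of $\delta_k$ and $\lambda_k$ for $k$ within distance $\ell$ of $i$. Each of these terms has mass at most one. The square roots of two terms of the same kind, with indices $k$ and $l$, have inner product at most $k_{kl}$. Terms of different kinds are orthogonal. Subadditivity of the square root now gives
$$\frac1{N^2}\sum_{i,j}\langle\sqrt{\omega_i},\sqrt{\omega_j}\rangle\le\frac{2b_\ell^2}{N^2}\sum_{i,j}k_{ij}+2(1-\varepsilon)^{\ell/2}.$$
The first term is $o(1)$ by Asmp. 2. Since $\ell$ is arbitrary, the left side is $o(1)$.

Finally, let $y_i=(s\sqrt{\omega_i},\sqrt{1-s^2})$ with $s^2=1/(1+5\varepsilon^2)$. This family is feasible by (9) and still satisfies the bound (10). Its inner products lie in $[0,1]$, so $\Gamma(Y)\le5\varepsilon^2+o(1)$. Let $\varepsilon\to0$ slowly and apply Lem. 3. ∎

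### A.5 Proof of Theorem 1(b)

Apply an independent uniform label-preserving permutation to the patches. By Asmp. 1, this leaves their law unchanged. After conditioning on the original array, we may assume that position $i$ holds element $\sigma(i)$ of a deterministic *pool* of patches, where $\sigma$ is a uniform label-preserving bijection.

The optimal multipliers of (OP2) depend on $\sigma$, so Lem. 2 does not apply to them directly. We approximate them by a procedure that keeps $\sigma$ conditionally uniform.

**Step 1: updating the multipliers.** Let $1/\varepsilon$ be an integer, let $R=\varepsilon^{-4}$, and start from $b^1=0$. In round $t\le R$, position $i$ and pool element $\sigma(i)$ both carry the multiplier $b_i^t$.

Choose a maximizer $P^t$ for $p(b^t)$ by a fixed rule that sees only the pool and its multipliers. Choose a maximizer $Q^t$ for $q(b^t)$ by a fixed rule that sees only the positions and their multipliers. Index $P^t$ by positions through $\sigma$, and put
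$$g_i^t=1-P^t_{ii}-Q^t_{ii}.$$
Define $\hat g_i^t$ in the same way after rounding both diagonal entries down to multiples of $\varepsilon^2$. Then $g_i^t\le\hat g_i^t\le g_i^t+2\varepsilon^2$ and $|\hat g_i^t|\le1$. Let $b_i^{t+1}$ be the projection of $b_i^t+\varepsilon\hat g_i^t$ onto $[0,1/\varepsilon]$.

For every $\beta\in[0,1/\varepsilon]$,
$$(b_i^{t+1}-\beta)^2\le(b_i^t-\beta)^2+2\varepsilon(b_i^t-\beta)\hat g_i^t+\varepsilon^2 .$$
Sum over $t$, take $\beta\in\{0,1/\varepsilon\}$, and account for the rounding. With bars denoting averages over rounds, this gives
$$\frac1R\sum_tb_i^tg_i^t\ge\frac{[\bar g_i]_+}{\varepsilon}-3\varepsilon.\tag{11}$$

**Step 2: conditional uniformity.** Before round $t$, give $i$ and $\sigma(i)$ a common type, consisting of their label and their rounded diagonal entries from all earlier rounds. There are at most $T=K(1+\varepsilon^{-2})^{2R}$ types, and $b^t$ is a function of the type.

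Let $\sigma'$ be any other bijection that preserves these types. By induction on the earlier rounds, $\sigma'$ produces the same multipliers on the pool and on the positions, hence the same maximizers on each side, and hence the same types. So, given the types, $\sigma$ is uniform among type-preserving bijections.

**Step 3: one round.** Condition on the types. Take $A$ on the pool and $B$ on the positions from Lem. 1, and apply Lem. 2 after scaling by $\varepsilon$. The matrix
$$X=A^\sigma+B+D-\operatorname{diag}(b^t)$$
is positive semidefinite on a subspace of codimension at most $T$. It therefore has at most $T$ negative eigenvalues, and each is at least $-1/\varepsilon$. Hence every $Z$ satisfies
$$\langle X,G_Z\rangle\ge-\varepsilon^{-1}\sqrt T\,\|G_Z\|_F=-\varepsilon^{-1}N\sqrt{T\,\Gamma(Z)} .$$
Bound the left side from above by Lem. 1, and use $\operatorname{tr}D/N=o(1)$. Simultaneously for all feasible $Z$, we obtain
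$$\mathcal L(Z)\ge\mathcal L(\sqrt{Q^t})+\frac1N\sum_ib_i^tg_i^t-\varepsilon^{-1}\sqrt{T\,\Gamma(Z)}-o(1).\tag{12}$$

**Step 4: averaging and repair.** Let $\zeta=\frac1N\sum_i[\bar g_i]_+$. Average (12) over the $R$ rounds. Convexity and (11) give
$$\mathcal L(Z)\ge\mathcal L\big(\sqrt{\bar Q}\big)+\zeta/\varepsilon-3\varepsilon-\varepsilon^{-1}\sqrt{T\,\Gamma(Z)}-o(1).$$
The family $\sqrt{\bar P}$ is feasible by convexity. In row $i$ of $\bar Q$, move mass $[\bar g_i]_+\le1-\bar Q_{ii}$ to the diagonal, and call the result $Q'$. Then $(\bar P,Q')$ is feasible for (OP2).

By (6), $\mathcal L(\sqrt{Q'}-\sqrt{\bar Q})\le4\zeta$. Since $\mathcal L(\sqrt{Q'})$ and $\mathcal L(\sqrt{\bar Q})$ are at most one,
$$\Delta\le\mathcal L(\sqrt{Q'})\le\mathcal L\big(\sqrt{\bar Q}\big)+4\sqrt\zeta\le\mathcal L\big(\sqrt{\bar Q}\big)+\zeta/\varepsilon+4\varepsilon .$$
Therefore $\mathcal L(Z)\ge\Delta-7\varepsilon-\varepsilon^{-1}\sqrt{T\,\Gamma(Z)}-o(1)$. Renaming $\varepsilon$ completes the proof. ∎

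### A.6 Proof of Theorem 2

Let $J=\mathcal L+\alpha\Gamma/2$. By Lem. 3, $Z$ minimizes $J$ up to $o(1)$ among feasible families of all dimensions. We use only this property.

Thm. 1(a) gives $J(Z)\le\Delta+o(1)$, which is the last inequality of (1). The middle inequality follows from $\|\mu\|^2=N^{-2}\sum_{i,j}\langle z_i,z_j\rangle\le\sqrt\Gamma$.

For the first inequality, compare $Z$ with the feasible family $(\sqrt{1-s}\,z_i,\sqrt s)$, where $s\in(0,1)$. Its alignment loss is $(1-s)\mathcal L$, and its value of $\Gamma$ is $(1-s)^2\Gamma+2s(1-s)\|\mu\|^2+s^2$. Hence
$$-s\mathcal L-\alpha s\Gamma+\alpha s\|\mu\|^2+\alpha s^2\ge-o(1).$$
Letting $s\to0$ slowly gives $\|\mu\|^2\ge\Gamma+\mathcal L/\alpha-o(1)$. Thm. 1(b) now yields, w.h.p.,
$$\Delta-\varepsilon\le\mathcal L+C_\varepsilon\sqrt\Gamma\le(\alpha+C_\varepsilon)\|\mu\|+o(1).$$

Under Asmp. 3, let $\mathcal L_k$ be the alignment loss within category $k$. Then
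$$J=\sum_k\pi_k\Big(\mathcal L_k+\frac{\alpha\pi_k}2\Gamma_k\Big)+\frac{\alpha}{2N^2}\sum_{y(i)\ne y(j)}\langle z_i,z_j\rangle^2+o(1).$$
Any feasible families for the separate categories, placed in orthogonal subspaces, form a feasible family. So the cross term is $o(1)$, and each category is optimal up to $o(1)$ for its own objective. Each category satisfies Asmps. 1 and 2, so the argument above applies to it. ∎

### A.7 Proof of Theorem 3

Let $P$ be stochastic with mean diagonal entry $1-s$, and consider any simple $c$-regular graph. On an edge $\{i,j\}$,
$$\|\sqrt{P_i}-\sqrt{P_j}\|^2\ge(\sqrt{P_{ii}}-\sqrt{P_{ji}})^2+(\sqrt{P_{jj}}-\sqrt{P_{ij}})^2 .$$
Over directed edges, $P_{ii}$ has mean $1-s$ and $P_{ji}$ has mean at most $s/c$. The triangle inequality in $L^2$ gives
$$\Big(\operatorname*{mean}_{\text{edges}}\|\sqrt{P_i}-\sqrt{P_j}\|^2\Big)^{1/2}\ge\sqrt2\,h_c(s).\tag{13}$$

If $(P,Q)$ is feasible for (OP2), then (13) forces $s\ge s_*$. The mean diagonal entry of $Q$ is therefore at least $s_*$. The case $m=1$ is trivial, since then $\Delta=\Delta_0=0$ and $\theta<0$. For $m\ge2$, apply (13) to $Q$ and the $(m-1)$-regular graph whose cliques are the images:
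$$\mathcal L(\sqrt Q)\ge\frac{m-1}m\,[h_{m-1}(1-s_*)]_+^2=\Delta_0 .$$
Moreover $\Delta_0>0$ exactly when $s_*>1/m$. As $h_c$ is strictly decreasing, this means $\phi r<\theta$.

For the simplices, let $P_{ii}=1-s_*$, and let $P_{ij}=s_*/c$ for the other vertices $j$ of the same simplex. Let $Q_{ii}=\max(s_*,1/m)$, with the remaining mass spread evenly over the other positions of the image. This pair is feasible and has value $\Delta_0$. The same arguments apply within each category. ∎

### A.8 Proof of Theorem 4

By Thm. 2, for $k\ne l$,
$$\|\mu_k-\mu_l\|^2=\|\mu_k\|^2+\|\mu_l\|^2+o(1).\tag{14}$$
We work within one category $k$ and now write $N$ for its size. By A.6, the restriction of $Z$ is optimal up to $o(1)$ for $\mathcal L+\alpha\pi_k\Gamma/2$. Put $u_i=z_i-\mu_k$ and $V=\frac1N\sum_i\|u_i\|^2=1-\|\mu_k\|^2$. Every coordinate of $U=(u_i)$ sums to zero, $\|u_i\|\le2$, and $\mathcal L(U)=\mathcal L(Z)$. Introduce the pool and $\sigma$ as in A.5.

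**(a)** We may assume $\alpha\le1$, since the bound is otherwise trivial. Fix the $c$-regular graph on the pool, and let $W$ be its adjacency matrix divided by $c$. Put
$$t=\sqrt{(m-1)/c}-1/c,\qquad b=t+\frac{ct}{1+ct}.$$
Then $t>0$ because $\theta>0$. Direct calculation gives $b\le2\sqrt m$ and $(1-1/m)b-t=\theta^2/2$.

For every vector $v$ and every vertex $i$,
$$v^\top(I-W+tI)v\ge tv_i^2+\sum_{j\sim i}\Big(\frac{(v_i-v_j)^2}c+tv_j^2\Big)\ge bv_i^2 .$$
So $A=(I-W+tI)/b$ is $1$-dominant.

Let $\Pi$ be the projection that averages over images, and let $\beta=\sqrt\alpha$. The matrix $\beta I+(1-\beta)m\Pi$ has unit diagonal, so its inverse $B$ is $1$-dominant. Also $B\preceq(1/m+\beta)I+(I-\Pi)/\beta$. Applying Lem. 2 to each coordinate of $U$ and summing gives
$$V\le\frac{\phi^2r^2/2+tV}{b}+\Big(\frac1m+\beta\Big)V+\frac{\mathcal L(Z)}\beta+o(1).$$
Comparison with a constant family gives $\mathcal L(Z)\le\alpha/2+o(1)$. Rearranging yields
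$$V\le V_0+o(1),\qquad V_0=(\phi^2r^2+6\sqrt{m\alpha})/\theta^2 .$$
This holds for every category.

A misclassified patch has $\|u_i\|\ge\|\mu_k-\mu_l\|/2$ for some $l\ne k$. If $V_0\le1/3$, then (14) and Markov's inequality give $\mathcal E\le2V_0/(1-V_0)+o(1)\le3V_0+o(1)$. If $V_0>1/3$, there is nothing to prove.

**(b)** We first show that $\Gamma(U)=\|C_U\|_F^2=o(1)$. Fix $\tau\in(0,1)$. If $V<\tau$, then $\Gamma(U)\le\tau^2$. Otherwise let $V'$ be the largest multiple of $\tau$ not exceeding $V$, and put $\phi'=\phi/\sqrt{V'}$. Let $\Delta'$ be the value of (OP2) for this category with $\phi'$ in place of $\phi$. We claim that
$$\mathcal L(Z)/V\ge\Delta'-o(1).\tag{15}$$

Only finitely many values of $\phi'$ can occur. For each of them, run the procedure of A.5. When $b^t$ is constant, concavity allows us to choose $P^t$ and $Q^t$ invariant under the respective transitive groups. Their diagonals are then constant. By induction, $b^t$ stays constant and there is only one type. Averaging over the groups also makes $A$ and $B$ invariant, while preserving dominance and the bounds of Lem. 1.

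Let $G=G_U/V$. Its average over the group of the pool has unit diagonal and is feasible for $\phi'$. Its average over the group of the positions has unit diagonal and alignment loss $\mathcal L(Z)/V$. By invariance of $A$ and $B$,
$$\langle A^\sigma,G\rangle\le p(b^t)+1,\qquad\langle B,G\rangle\le q(b^t)+N\mathcal L(Z)/V+1 .$$
Since $U$ is centered, Lem. 2 gives $\langle A^\sigma+B+D,G\rangle\ge\sum_ib_i^t$, and $\langle D,G\rangle\le4\operatorname{tr}D/\tau$. Thus (12) holds with $\mathcal L(Z)/V$ on the left and without the term in $\Gamma$. Step 4 of A.5, followed by $\varepsilon\to0$, proves (15).

Take $Y$ from Thm. 1(a) for the constant $\phi'$, and set $z_i'=(\sqrt{V'}\,y_i,\sqrt{1-V'})$. This family is feasible for $\phi$. By (15) and the choice of $V'$,
$$\mathcal L(Z')\le\mathcal L(Z)+o(1),\qquad\Gamma(Z')\le(1-V)^2+2\tau+o(1).$$
On the other hand, $C_Z=\mu_k\mu_k^\top+C_U$ gives $\Gamma(Z)\ge(1-V)^2+\Gamma(U)$. Near-optimality of $Z$ forces $\Gamma(U)\le2\tau+o(1)$. As $\tau$ is arbitrary, $\Gamma(U)=o(1)$.

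A patch of category $k$ can be assigned to $l\ne k$ only if $\langle u_i,\mu_l-\mu_k\rangle\ge\|\mu_k-\mu_l\|^2/2$. By Chebyshev's inequality, the fraction of such patches is at most $4\sqrt{\Gamma(U)}/\|\mu_k-\mu_l\|^2$. By Thm. 2 and (14), the denominator is w.h.p. bounded away from zero. Summing over $k$ and $l$ gives $\mathcal E(Z)=o(1)$. ∎
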